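# Traffic Engineering by Tunnel Weights Alone on General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A service provider can relieve congestion on the way to a management gateway by installing tunnels from routers directly to the gateway. Traffic follows shortest paths, so the effect of a tunnel depends on its weight. Bhatia et al. showed how to choose tunnels when the network is a tree. For other networks they proposed a heuristic that gives every tunnel weight zero. We ask for the best weights of a given set of tunnels when all other link weights are fixed.

We solve this problem exactly, for arbitrary topologies, capacities and demands, provided that ties between shortest paths are resolved by a *regular* rule. Even splitting (ECMP) and fixed priorities (confluent routing) are both regular. For $k$ tunnels with integer weights from ranges of length at most $W$, an elementary algorithm minimizes the congestion with $kW+1$ routing computations. Using a recent fixed-point algorithm, we reduce this number to a polynomial in $k$ and $\log W$. For unrestricted real tunnel weights and the two rules above, we obtain a strongly polynomial algorithm. The problem can encode mean-payoff games. It becomes NP-hard if any one irregular rule is also allowed, if the tunnels end at a neighbor of the gateway, or if the number of tunnels must be minimized.

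## 1 Introduction

In a management domain, every router sends alarms, billing records and measurements to a single gateway, the *root*. This traffic follows shortest paths and accumulates on the links near the root. Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber [4] studied a common remedy: add virtual links, or *tunnels*, from selected routers to the root. The routing protocol treats a tunnel like any other link. The provider must therefore decide both where to put tunnels and what weights to give them.

On a tree the second decision is easy. It is observed in [4] that the desired routing can be enforced by weighting the tunnels suitably, if negative weights are allowed. On a general network this fails. A tunnel attracts every router for which it offers the shortest route, and the attracted traffic may overload the tunnel or any link leading to it. Raising its weight moves the traffic to other tunnels, which may be overloaded in turn. The heuristic of [4] gives all tunnels weight zero, and its authors report erratic behavior in some of their simulations.

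One could instead optimize all the weights in the network, but that problem is NP-hard. Moreover, the weights of physical links may also govern customer traffic, which a provider will not want to disturb. This suggests the following question.

*Given a network with fixed link weights and a set of tunnels to the root, can we efficiently find the tunnel weights that minimize congestion?*

**Weight zero - an example:** Router $v$ has demand 2, and routers $u_1,\dots,u_p$ have demand 1. Each router is joined to the root by a link of weight 4, and each $u_i$ is joined to $v$ by a link of weight 2. All links have capacity 1. One tunnel is available, at $v$, with capacity 2. The shortest path tree is a star, and the algorithm of [4] repairs it by buying the tunnel. With weight zero, the tunnel attracts all the traffic and is overloaded by a factor of $(p+2)/2$. With weight 3, nothing is overloaded.

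The question looks like a hard packing problem. Under confluent routing the demands are indivisible, and any link can be a bottleneck. Nevertheless the answer is yes. The reason is that the coordinatewise minimum of two congestion-free weight vectors is again congestion-free. This remains true under ECMP, where traffic bound for different tunnels shares links and a change of weights alters the splitting ratios.

### 1.1 Related work

The work of [4] gives an FPTAS for minimum-cost augmentation of trees. For general networks, in a model where all weights may change, it gives an inapproximability result and a heuristic without a guarantee. Optimizing all link weights under ECMP is NP-hard [11] and has no constant-factor approximation unless P=NP, even for a single source and destination [7]. For confluent flows with uniform node capacities, congestion can be approximated within a logarithmic factor, and this is tight in directed graphs [6].

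The closest algorithmic work that we know comes from other applications. Bejerano and Han [3] minimize the largest load of a wireless access point by repeatedly lowering the beacon power of congested access points. Gao, Dovrolis and Zegura [13] balance inbound traffic by repeatedly lengthening the route announced on an overloaded link. Both procedures resemble the ascending auction of [10], and our Section 3 uses the same idea. In those models the constrained loads are at the access points or ingress links themselves, and the number of steps grows with the number of available levels. Here every link of an arbitrary network has a capacity, traffic may split at every hop, and in Section 4 the dependence on the number of levels is polylogarithmic.

Tunnel weights define an additively weighted Voronoi diagram on the routers. Diagrams with prescribed cell sizes can be obtained from transportation problems [2, 14]. That approach relies on divisible mass, or on unit demands with freely resolved ties. It does not handle indivisible demands of different sizes or capacities inside the cells.

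Section 4 uses the recent polynomial-time algorithm for approximate fixed points in the maximum norm. The underlying price search is due to OpenAI and was applied to general contractions by Fearnley; see [8] for an account. We use the version proved in the preprint of Lu, Xiao and Fang [16]. Sections 2 and 3 do not depend on it. To our knowledge, neither the closure property for networks nor a polynomial algorithm for tunnel weights has appeared before.

### 1.2 Our Results

In Section 2 we define regular tie rules and prove the hardness results. We also show that our problem directly encodes the inequality systems equivalent to mean-payoff games, for which no polynomial algorithm was known until 2026.

In Section 3 we prove that, under regular tie rules, the optimal weight vectors have a least element. For integer ranges of length at most $W$, we find it with $kW+1$ routing computations.

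Section 4 contains the main result. For regular tie rules computable in polynomial time, the least optimal integer vector can be found in time polynomial in the binary length of the input. With Section 2 this gives a dichotomy. Fix a tie rule with rational shares on finitely many links, and let routers use either this rule or even splitting. Then the problem is polynomial if the rule is regular, and NP-hard otherwise. We also give a strongly polynomial algorithm for unrestricted real tunnel weights under even splitting or priorities.

In Section 5 we extend the integer algorithms to listed failure scenarios with uncertain demands, and to the choice of a bounded number of tunnels. We also derive an algorithm for balanced Voronoi diagrams with indivisible clients.

## 2 Preliminaries and Hardness results

The network is a directed multigraph $G=(V,E)$ on $n$ vertices, with a root $r$ that has no outgoing arcs. The other vertices are *routers*, and router $v$ has a rational demand $s_v\ge0$. Each *link* $e\in E$ has a positive integer weight $w_e$. An undirected link is modeled by two opposite arcs, omitting any arc that leaves $r$. Shortest paths never use both.

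We are also given a set $A$ of $k\ge1$ *tunnels*. A tunnel $t$ is an additional arc from a router to $r$, with an integer range $[l_t,h_t]$ of permitted weights. Zero and negative values are allowed. Let $W=\max(1,\max_t(h_t-l_t))$. Every arc $e\in E\cup A$ has a capacity $c_e$, which is a nonnegative rational or $\infty$. We assume that every router can reach $r$ using links and tunnels.

A *setting* $x$ gives each tunnel $t$ an integer weight $x_t\in[l_t,h_t]$. The *label* $\pi_u(x)$ is the resulting distance from $u$ to $r$. An arc is *tight* if it begins a shortest path from its tail to $r$. The tight arcs form an acyclic graph, and $T_u(x)$ denotes the set of tight arcs leaving $u$.

**Definition 1** *A tie rule at router $u$ assigns, to every nonempty set $T$ of arcs leaving $u$, nonnegative rational shares $\sigma_u(e,T)$, $e\in T$, that sum to 1. The rule is regular if*
$$\sigma_u(e,T')\ge\sigma_u(e,T)\qquad\text{whenever } e\in T'\subseteq T.$$

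The term comes from the theory of random choice [5]. *Even splitting*, $\sigma_u(e,T)=1/|T|$, is regular. So is a *priority rule*, which sends everything on the first arc of $T$ in a fixed order. Priority rules produce the confluent trees of [4]. Selecting among $j$ tight arcs by a fixed hash value modulo $j$ need not be regular: the value 3 selects the first of three arcs but the second of two.

Each router $u$ divides its own demand and all its incoming traffic according to $\sigma_u(\cdot,T_u(x))$. The load on an arc $e$ is therefore
$$f_e(x)=\sum_P s_{\mathrm{start}(P)}\prod_{g=(u,u')\in P}\sigma_u(g,T_u(x)),\tag{1}$$
where $P$ ranges over the paths of tight arcs whose last arc is $e$. The *congestion* is $\rho(x)=\max_e f_e(x)/c_e$, with $0/0=0$ and $a/0=\infty$ for $a>0$. A setting is *feasible* if $\rho(x)\le1$. A *routing computation* finds all labels and loads for one weight vector, by one shortest path computation and one pass over the tight arcs.

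**Definition 2** *The tunnel weight problem is to find a setting of minimum congestion, given the network, the tunnels and the tie rules. We denote the minimum by $\rho^*$.*

We first show that three natural changes make the problem hard. All constructions in this section are undirected. A *forbidden* link has capacity zero. Unspecified capacities are infinite and unspecified demands are zero. Unless stated otherwise, the routers all split evenly, or all use priority rules that rank forbidden links first. In either case a tight forbidden link receives a positive share.

**Theorem 1** *The following problems are NP-hard, even when all weights lie in $\{1,2,3\}$.*

1. *Finding a smallest subset of the tunnels that admits a feasible setting.*
2. *Deciding feasibility when the adjustable links all end at one neighbor of the root instead of at the root.*
3. *Deciding feasibility when routers may also use $\sigma$, for any fixed irregular tie rule $\sigma$.*

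**Proof:** Take a set cover instance with universe $U$, a family $\mathcal S$ whose union is $U$, and a bound $q$. Create a router of demand 1 for each element. For each $S\in\mathcal S$ create a router $v_S$, joined to the elements of $S$ by links of weight 1 and to $r$ by a forbidden link of weight 2. Give $v_S$ a tunnel with range $[1,3]$. Call $S$ *open* if its tunnel is present and has weight 1.

If $S$ is open, then $v_S$ has label 1 and its only tight arc is the tunnel. Otherwise $v_S$ has label 2 and its forbidden link is tight. An element of an open set sends traffic only to open sets. Any other element puts positive load on a forbidden link. Hence a setting is feasible exactly when the open sets cover $U$. This proves part 1.

For part 2, add a router $y$ with a link $(y,r)$ of weight 1. Let the adjustable links end at $y$, and raise the weight of the forbidden links to 3. All the previous labels grow by one. For each $S$, add a router $u_S$ of demand 1, with a link of weight 1 to $v_S$ and a link of weight 3 to $r$. Its label is always 3, and no other router has a shortest path through it.

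If $S$ is open, $u_S$ sends a share $\alpha$ to $v_S$, where $\alpha=1/2$ under even splitting and $\alpha=1$ if that link has priority. Otherwise it sends nothing to $v_S$. So when $j$ sets are open and they cover $U$, the load on $(y,r)$ is $|U|+\alpha j$. Give this link capacity $|U|+\alpha q$. A feasible setting then exists exactly when there is a cover of size at most $q$.

For part 3, take a violation of regularity and remove arcs one at a time. This yields a set $T$ and distinct $g,g'\in T$ such that, with $T'=T\setminus\{g'\}$,
$$\delta=\sigma(g,T)-\sigma(g,T')>0.$$
Start from the first network and add a router $y$ with a link $(y,r)$ of weight 1. For each $S$, add a router $u_S$ of demand 1 that uses $\sigma$. Its link $g$ goes to $y$ and its link $g'$ goes to $v_S$, both with weight 1. Its other links go to $r$, with weight 2 if they belong to $T$ and weight 3 if they do not.

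The label of $u_S$ is always 2, and no other router has a shortest path through it. Its tight set is $T$ if $S$ is open and $T'$ otherwise. In particular, it loads no forbidden link. With $j$ open sets, the load on $(y,r)$ is $|\mathcal S|\sigma(g,T')+\delta j$. Give this link capacity $|\mathcal S|\sigma(g,T')+\delta q$. Again a feasible setting exists exactly when there is a cover of size at most $q$. □

Large weights are a real difficulty even for the unmodified problem. Consider systems of inequalities of the form
$$z_i\ge\min(z_j,z_{j'})+a\tag{2}$$
with integer variables and integer constants $a$. Solving such systems is a standard equivalent form of solving mean-payoff games [18, 1].

**Theorem 2** *Consider a system of $q$ inequalities (2) in $p$ variables, with all $|a|\le K$, where $K\ge1$. One can construct a network with $p+q$ routers, $p$ tunnels, $3q$ links and weights $O(pK)$ that has a feasible setting exactly when the system is solvable.*

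**Proof:** If the system is solvable, fix in each inequality a variable attaining the minimum in some solution. The resulting difference constraints have an integer solution, given by shortest paths, whose values differ by at most $pK$. After a translation the values lie in $[1,pK+1]$.

Create a router $v_i$ for each variable, with a tunnel of range $[1,pK+1]$. Let $M=(p+1)K+1$. For each inequality (2), create a router of demand 1. Join it to $v_j$ and $v_{j'}$ by links of weight $M+a$, and to $v_i$ by a forbidden link of weight $M+1$.

All links have weight at least $pK+1$. Hence $v_i$ has label $x_i$ and uses only its tunnel. The forbidden link is unloaded exactly when it is not tight, that is, when
$$x_i+M+1>\min(x_j,x_{j'})+M+a.$$
For integers this is (2). □

## 3 Minimizing congestion by raising weights

From now on all tie rules are regular.

It is convenient to treat the root and the tunnels alike. Let each tunnel $t$ end at its own copy of the root, also denoted $t$. Give the tunnel arc weight zero, and regard $x_t$ as a charge paid on arrival at $t$. The elements of $X=A\cup\{r\}$ are the *exits*. Let $d$ denote distance in this fixed graph. For any $x\in\mathbb Z^X$ put
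$$\pi_u(x)=\min_{t\in X}\,\bigl(d(u,t)+x_t\bigr).$$
An arc $e=(u,v)$ is tight if $\pi_u(x)=w_e+\pi_v(x)$, and loads are given by (1). We identify a setting with its extension by $x_r=0$, which recovers the definitions of Section 2.

Say that exit $t$ *serves* the arc $(u,v)$ under $x$ if $\pi_v(x)=d(v,t)+x_t$. This only requires $t$ to be a best exit for $v$. The tie rules need not send any traffic to it. Define
$$\rho_t(x)=\max\{f_e(x)/c_e:\ t\text{ serves }e\text{ under }x\},$$
where an empty maximum is zero. Every arc is served by some exit, so $\rho(x)=\max_{t\in X}\rho_t(x)$. All the values $\rho_t(x)$ are obtained in one routing computation, by propagating maxima along tight arcs.

The next lemma says that an exit is never relieved by making other exits less attractive. We write $\mathbf 1$ for the all-ones vector.

**Lemma 1** *Let $x,y\in\mathbb Z^X$ and $t\in X$.*

*(a) $\rho_t(x+\mathbf 1)=\rho_t(x)$.*

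*(b) If $x\le y$ and $x_t=y_t$, then $\rho_t(x)\le\rho_t(y)$.*

**Proof:** Adding $\mathbf 1$ raises every label by one and changes neither the tight arcs nor the exits that serve them. This proves (a).

For (b), note that $\pi(x)\le\pi(y)$. Let $e$ be an arc with head $v$ that $t$ serves under $x$. Then
$$\pi_v(y)\le d(v,t)+y_t=d(v,t)+x_t=\pi_v(x)\le\pi_v(y).$$
Thus $\pi_v(y)=\pi_v(x)$, and $t$ also serves $e$ under $y$. It remains to prove that $f_e(y)\ge f_e(x)$.

Let $P$ be a path with last arc $e$ that is tight under $x$. Let $u$ be a vertex of $P$, and let $L$ be the length of $P$ from $u$ to $v$. Then
$$\pi_u(y)\le L+\pi_v(y)=L+\pi_v(x)=\pi_u(x)\le\pi_u(y).$$
So all labels on $P$ are unchanged, and $P$ is tight under $y$.

Now let $u$ be a router on $P$, and let $g=(u,u')$ be any arc that is tight under $y$. Then
$$\pi_u(x)\le w_g+\pi_{u'}(x)\le w_g+\pi_{u'}(y)=\pi_u(y)=\pi_u(x),$$
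so $g$ is tight under $x$. Hence $T_u(y)\subseteq T_u(x)$. By regularity, each arc of $P$ has at least as large a share under $y$ as under $x$.

Every term of (1) for $x$ is therefore at most the corresponding term for $y$. Any further terms for $y$ are nonnegative. □

**Theorem 3** *Under regular tie rules, any two settings $x,y$ satisfy*
$$\rho(\min(x,y))\le\max(\rho(x),\rho(y)),$$
*where the minimum is coordinatewise. In particular, there is a least optimal setting $x^*$.*

**Proof:** Let $z=\min(x,y)$. At each exit $t$, the vector $z$ agrees with $x$ or with $y$. By Lemma 1(b), $\rho_t(z)\le\max(\rho_t(x),\rho_t(y))$. There are finitely many settings, so the minimum of all the optimal ones is optimal. □

The algorithm **RAISE** approaches $x^*$ from below.

**Algorithm.**

Input: An instance of the tunnel weight problem with regular tie rules.

1. Set $x_t=l_t$ for every tunnel $t$.
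2. Compute the routing for $x$, and choose an exit $t$ with $\rho_t(x)=\rho(x)$.
3. If $t\ne r$ and $x_t<h_t$, increase $x_t$ by one and go to step 2.
4. Among the settings visited, output the earliest one of smallest congestion.

□

**Theorem 4** *Under regular tie rules, **RAISE** outputs $x^*$ after at most $kW+1$ routing computations.*

**Proof:** Each weight is increased at most $W$ times, which gives the bound. Initially $x\le x^*$. Suppose that $x\le x^*$ and $x\ne x^*$ in step 2. Since $x^*$ is the least optimal setting, $x$ is not optimal. The chosen exit therefore satisfies
$$\rho_t(x)=\rho(x)>\rho^*\ge\rho_t(x^*).$$
By Lemma 1(b), $x_t<x^*_t$. Hence $t\ne r$ and $x_t<h_t$, so the algorithm continues, and $x\le x^*$ still holds after the increase. It follows that the algorithm visits $x^*$, and that every earlier setting has larger congestion. □

## 4 Minimizing congestion with arbitrary weights

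The number of steps of **RAISE** can be exponential in the length of the input. In this section we remove this dependence. A map $F$ is *nonexpansive* if $\|F(z)-F(z')\|_\infty\le\|z-z'\|_\infty$ for all $z,z'$. We use the following result.

**Theorem 5** ([16, Lemma 4]) *Let $F:[-1,1]^k\to[-1,1]^k$ be nonexpansive, and suppose an oracle evaluates $F$ at dyadic points to any requested accuracy. A deterministic algorithm finds a dyadic point $z$ with $\|F(z)-z\|_\infty\le2^{-q}$ in time polynomial in $k$ and $q$, including the lengths of all queries and answers.*

We will apply it to self-maps of the box $Q=\prod_t[l_t,h_t]$. To do so, precede the map by coordinatewise projection onto $Q$, rescale the cube $\prod_t[l_t,l_t+W]$ to $[-1,1]^k$, and project the answer onto $Q$. The last projection does not increase the residual. We obtain $z\in Q$ with residual at most $\epsilon$ after a number of evaluations polynomial in $k$ and $\log(W/\epsilon)$.

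There are three obstacles to using this theorem.

- Loads are discontinuous in the weights, and an optimal setting may depend on exact ties.
- Overloads served by the root cannot be corrected by raising a weight, so an arbitrary fixed point of the raising process is of no use. We need the least one.
- We do not know $\rho^*$.

We deal with these by averaging over roundings, adding a small downward drift, and parametric search.

**Definition 3** *A blame function assigns to each $x\in\mathbb Z^X$ a set $B(x)\subseteq X$ such that:*

*(B1) $B(x+\mathbf 1)=B(x)$.*

*(B2) If $x\le y$, $x_t=y_t$ and $t\in B(x)$, then $t\in B(y)$.*

*A setting $x$ is clean if $B(x)=\emptyset$.*

By Lemma 1, both $\{t:\rho_t(x)>\lambda\}$ and $\{t:\rho_t(x)\ge\lambda\}$ are blame functions, for every $\lambda\in[0,\infty]$.

Fix a blame function $B$. For $z\in\mathbb R^X$ and $\theta$ uniform in $[0,1)$, define
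$$\beta_t(z)=\Pr_\theta\bigl[t\in B(\lfloor z+\theta\mathbf 1\rfloor)\bigr],\qquad \Phi(z)=z+\beta(z).$$
This is the interpolation used in the Lovász extension [15]. All coordinates receive the same shift $\theta$, so integer differences between coordinates are preserved. When $z_r=0$, the rounded vector takes at most $k+1$ values. Thus $\beta(z)$ can be computed exactly with $k+1$ evaluations of $B$.

**Lemma 2** *The map $\Phi$ is order-preserving and satisfies $\Phi(z+\mu\mathbf 1)=\Phi(z)+\mu\mathbf 1$ for every real $\mu$. Hence it is nonexpansive.*

**Proof:** For integer $x$, we have $\Phi_t(x)=x_t+1$ if $t\in B(x)$, and $\Phi_t(x)=x_t$ otherwise. Let $x\le y$ be integer vectors. If $x_t<y_t$, then $\Phi_t(x)\le x_t+1\le\Phi_t(y)$. If $x_t=y_t$, then $\Phi_t(x)\le\Phi_t(y)$ by (B2).

For real $z$, the identity $\mathbb E_\theta\lfloor z_t+\theta\rfloor=z_t$ gives
$$\Phi(z)=\mathbb E_\theta\,\Phi(\lfloor z+\theta\mathbf 1\rfloor).$$
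So $\Phi$ is order-preserving on $\mathbb R^X$.

By (B1), the set $B(\lfloor z+\theta\mathbf 1\rfloor)$ has period 1 as a function of real $\theta$. Therefore $\beta(z+\mu\mathbf 1)=\beta(z)$, which is the second property.

The last step is standard [9]. With $\mu=\|z-z'\|_\infty$, apply $\Phi$ to the inequalities $z'-\mu\mathbf 1\le z\le z'+\mu\mathbf 1$. □

The algorithm **LEAST** is as follows. Points of $Q$ are extended by $z_r=0$.

**Algorithm.**

Input: The ranges $[l_t,h_t]$ and an oracle for a blame function $B$.

1. Let $\epsilon=1/(3k+3)$. Define $F:Q\to Q$ by letting $F_t(z)$ be the point of $[l_t,h_t]$ nearest to $z_t+\beta_t(z)-2\epsilon$.
2. Use Theorem 5 to find $z\in Q$ with $\|F(z)-z\|_\infty\le\epsilon$.
3. Among the vectors $x=\lfloor z+\theta\mathbf 1\rfloor$ with $\epsilon\le\theta<1-\epsilon$, choose one in which every tunnel $t\in B(x)$ has $x_t=h_t$.
4. If $x$ is clean, output it. Otherwise report that no clean setting exists.

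□

**Lemma 3** ***LEAST** outputs the least clean setting if there is a clean setting, and otherwise reports that there is none. It evaluates $B$ a number of times polynomial in $k$ and $\log W$, and its other work takes polynomial time.*

**Proof:** By Lemma 2, $F$ is nonexpansive, so step 2 takes the stated time. Step 3 examines at most $k+1$ vectors. Each is a setting, because $z\in Q$ and the ranges have integer endpoints.

*Step 3 succeeds.* Suppose $z_t<h_t-\epsilon$. Then $\beta_t(z)\le3\epsilon$, since otherwise
$$F_t(z)\ge\min\bigl(h_t,\ z_t+\beta_t(z)-2\epsilon\bigr)>z_t+\epsilon.$$
So the values of $\theta$ for which some such tunnel is blamed have total measure at most $3k\epsilon<1-2\epsilon$. Choose $\theta\in[\epsilon,1-\epsilon)$ outside this set. Every remaining tunnel has $z_t\ge h_t-\epsilon$, and hence $\lfloor z_t+\theta\rfloor=h_t$. This $\theta$ meets the condition of step 3.

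*Every clean setting $y$ satisfies $x\le y$.* Let $\mu=\max_{t\in A}(z_t-y_t)$, attained at $t$, and suppose $\mu>\epsilon$. Then $z\le y+\mu\mathbf 1$ in all coordinates, including $r$. Since $y$ is clean, $\Phi(y)=y$. Lemma 2 gives
$$z_t+\beta_t(z)=\Phi_t(z)\le\Phi_t(y)+\mu=z_t.$$
Thus $\beta_t(z)=0$. Also $l_t\le y_t<z_t-\epsilon$, so
$$F_t(z)=\max(l_t,\ z_t-2\epsilon)<z_t-\epsilon.$$
This contradicts step 2. Hence $z\le y+\epsilon\mathbf 1$, and $\theta<1-\epsilon$ gives $x\le y$.

*If a clean setting $y$ exists, then $x$ is clean.* Suppose $t\in B(x)$. By step 3, either $t=r$ or $x_t=h_t$. Since $x\le y$ and $y$ is a setting, in both cases $x_t=y_t$. Then (B2) gives $t\in B(y)$, a contradiction. □

We can now prove the main result.

**Theorem 6** *Under regular tie rules, the least optimal setting can be found with a number of routing computations polynomial in $k$ and $\log W$, and polynomial additional time. If the rules are computable in polynomial time, the tunnel weight problem is therefore solvable exactly in deterministic polynomial time.*

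**Proof:** We use Megiddo's parametric search [17]. For a given $\lambda$, run **LEAST** with
$$B_\lambda(x)=\{t:\rho_t(x)\ge\lambda\}.$$
Its clean settings are those of congestion less than $\lambda$. This run therefore decides whether $\lambda>\rho^*$.

Now run **LEAST** with
$$B^*(x)=\{t:\rho_t(x)>\rho^*\}.$$
Its clean settings are the optimal ones, so the output is $x^*$. To evaluate $B^*(x)$, compute the $k+1$ numbers $\rho_t(x)$ and compare each with $\rho^*$ by the test above.

By Lemma 3, polynomially many tests are made, and each uses polynomially many routing computations. The loads in one routing have polynomial length, since the product of the denominators of its demands and shares is a common denominator. □

The model of [4] does not require integer weights. In that model we can remove the dependence on the sizes of the numbers.

**Theorem 7** *Suppose the link weights are positive rationals, tunnel weights may be arbitrary real numbers, and every router uses even splitting or a priority rule. Then tunnel weights of minimum congestion can be found in strongly polynomial time.*

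**Proof:** The routing depends on the weights only through the set of tight arcs. Let $T\subseteq E\cup A$ contain an arc leaving each router. We claim that $T$ is the tight set for some real tunnel weights exactly when the following system has a solution $\pi\in\mathbb R^V$:
$$\pi_u-\pi_v=w_e\quad(e=(u,v)\in E\cap T),\qquad \pi_u-\pi_v<w_e\quad(e=(u,v)\in E\setminus T).\tag{3}$$

If $T$ is a tight set, the labels solve (3). Conversely, translate a solution so that $\pi_r=0$. Give a tunnel at $u$ weight $\pi_u$ if it is in $T$, and weight $\pi_u+1$ otherwise. Every path from a router $u$ to $r$ then has length at least $\pi_u$, with equality exactly when all its arcs are in $T$. Such a path exists, because $\pi$ strictly decreases along links of $T$. So $\pi$ is the label vector and $T$ is the tight set.

System (3) is solvable exactly when its constraint graph has no negative simple cycle, and no simple cycle of weight zero that contains a strict constraint. Each such cycle has weight $a\cdot w$ for an integer vector $a$ with $\|a\|_1\le n$. The algorithm of Frank and Tardos [12] finds, in strongly polynomial time, an integer vector $\hat w$ of length polynomial in $n$ and $|E|$ such that
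$$\operatorname{sign}(a\cdot\hat w)=\operatorname{sign}(a\cdot w)\qquad\text{for all integer } a \text{ with } \|a\|_1\le n.$$
Hence $w'=n\hat w$ is positive and admits the same tight sets as $w$.

Suppose (3) is solvable for $w'$. Each simple cycle containing a strict constraint has weight at least $n$ and has at most $n$ arcs. The system therefore stays solvable when each "$<w'_e$" is replaced by "$\le w'_e-1$". Shortest paths then give an integer solution with $\pi_r=0$ and $|\pi_u|\le(n-1)\max_e w'_e$. So every attainable tight set is attained under $w'$ by integer tunnel weights in $[-R,R]$, where $R=n\max_e w'_e$.

Apply Theorem 6 with weights $w'$ and these ranges. Here $\log R$ is polynomial in $n$ and $|E|$. Demands and capacities enter only through routing computations and comparisons of their results. Each of these takes polynomially many arithmetic operations on numbers of polynomial length.

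Finally, take the optimal tight set and solve (3) for the original weights. This is done by the Bellman–Ford algorithm with a symbolic slack in the strict constraints, which is then replaced by a sufficiently small positive rational. The construction above turns the solution into optimal tunnel weights. □

## 5 Extensions for general network topologies

**Failures and uncertain demands.** A provider may want one setting that remains good when the network changes. A *scenario* consists of a set of failed links and tunnels, together with a nonempty polytope of nonnegative demand vectors given by rational inequalities. We require that every router can still reach the root. The *worst-case congestion* of a setting is its largest congestion over all scenarios and all their demand vectors.

**Corollary 1** *Given an explicit list of scenarios and regular tie rules computable in polynomial time, an integer setting of minimum worst-case congestion can be found in polynomial time.*

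**Proof:** Replace $\rho_t(x)$ by its maximum over the scenarios and their demand vectors. Both parts of Lemma 1 are preserved by taking maxima. For fixed $x$ and a fixed scenario, each load is linear in the demands by (1), and its coefficients are found by routing unit demands. So the new $\rho_t(x)$ can be computed with one linear program per arc and scenario. Theorems 3 and 6 use only Lemma 1 and the ability to compute $\rho_t$. □

For example, the list may contain every single failure that leaves the root reachable.

**Choosing the tunnels.** Now let $A$ be a set of candidate tunnels with prices, as in [4], but keep the link weights fixed.

**Corollary 2** *Assume that every router can reach the root without tunnels, and that the tie rules are regular and computable in polynomial time.*

1. *If each $h_t$ exceeds the distance in $G$ from the tail of $t$ to the root, then one can decide in polynomial time whether any subset of $A$ admits a feasible setting.*
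2. *Among subsets of at most $b$ tunnels, a cheapest one admitting a feasible setting, if there is one, can be found in time $(k+1)^b$ times a polynomial in the input length.*

**Proof:** In part 1, a tunnel of weight $h_t$ is never tight and behaves as if it were absent. So it suffices to apply Theorem 6 to all of $A$. For part 2, apply Theorem 6 to each nonempty subset of size at most $b$, and check the empty set directly. □

The reduction in Theorem 1(1) preserves the size of the cover. Hence part 2 is W[2]-hard with parameter $b$, and the dependence of the exponent on $b$ cannot be removed unless FPT=W[2]. Small values of $b$ are relevant: in the uniform-bandwidth experiments of [4], the trees of four of the five domains needed at most three tunnels.

**Voronoi diagrams with indivisible clients.** Suppose clients $i$ have demands $s_i$, sites $j$ have capacities $c_j$, and rational distances $d_{ij}$ are given. For real offsets $x_j$, each client goes entirely to the site minimizing $d_{ij}+x_j$, with ties going to the lowest index.

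**Corollary 3** *Offsets minimizing the largest ratio of site load to site capacity can be found in strongly polynomial time.*

**Proof:** Add a constant to make all distances positive. Join each client $i$ to each site $j$ by an arc of weight $d_{ij}$ and infinite capacity. Give site $j$ a tunnel of capacity $c_j$, and apply Theorem 7 with priority rules. □

If the assignment need not come from offsets, this problem contains makespan scheduling and is strongly NP-hard.

## 6 Conclusion and open problems

With link weights fixed and ties resolved by efficiently computable regular rules, the weights of given tunnels to the root can be optimized exactly in polynomial time on any network. The optimum is taken over the routings that tunnel weights can induce. Changing other weights may give lower congestion, but that is an NP-hard problem.

Several questions remain. The polynomial in Theorem 6 inherits a very large degree from Theorem 5, so **RAISE** is the algorithm to use for small weight ranges. Theorem 2 ties progress for large ranges to progress on mean-payoff games, but planar networks might admit a faster direct method. We also do not know whether the problem stays polynomial, for binary weights and demands, when a constant number of ordinary links are adjustable along with the tunnels.
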